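# A Short Proof of Consistency for Disentangled Generative Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the consistency theorem of Shen et al. (2022a) for DEAR, which trains a bidirectional generative model with gradients estimated by a discriminator. The original proof shows in turn that the fitted discriminator converges in Hellinger distance, locally uniformly, and in its derivatives. We replace these steps by a comparison of two continuous functions on one compact set: the excess logistic risk and the bias of the estimated gradient. The second vanishes wherever the first does, so it is small wherever the first is small. The argument needs fewer assumptions, and it gives almost sure convergence of the objective value at the last iterate, however the sample sizes grow.

**Keywords:** consistency, adversarial gradient estimation, compactness, deep generative model

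## 1. Introduction

Consider data $x\in\mathbb R^d$ and a latent variable $z\in\mathbb R^k$. An encoder defines one joint distribution of $(x,z)$, and a generator with a latent prior defines another. The DEAR method of Shen et al. (2022a) takes a structural causal model as the prior. It minimizes the Kullback–Leibler (KL) divergence between the two distributions plus a supervised penalty. Neither density is available, so the gradient of this objective is estimated through a discriminator fitted by logistic regression.

Their main theorem (Theorem 8) states that gradient descent with this estimate asymptotically attains the minimum of the population objective. The difficulty is that logistic regression controls the *values* of the discriminator, while the update uses its *derivatives*. The control must also be uniform in the model parameter, because the iterates depend on the data.

The original proof first derives a gradient formula from transport equations for the two densities. It obtains Hellinger consistency of the discriminator from a bracketing theorem and upgrades this to locally uniform convergence. It then passes to derivatives by weighted integration by parts, returns from $L^2$ to pointwise convergence, and uses tightness to cover the sample points.

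In this paper, we apply compactness once, to the set of parameter–discriminator pairs. It then suffices to examine a discriminator that is *exactly* optimal in the population. For such a discriminator the estimated gradient is unbiased, because its mean is the gradient of a lower bound that touches the objective.

Our contributions are the following:

- We give a self-contained proof of the consistency theorem. It differentiates no density and needs no convergence statement for the fitted discriminator or its derivatives.
- We remove four assumptions: smoothness of the log density ratio in the parameter, compactness of the discriminator class, uniform tightness, and independence of the two training sets.
- We strengthen convergence in probability along some sequence of sample sizes to almost sure convergence along every sequence.

**Notation** The two joint distributions of $(x,z)$ have Lebesgue densities. We write $\|\cdot\|$ for the Euclidean norm, $\Delta D=\operatorname{tr}\nabla^2D$ for the Laplacian, and $[y]_i$ for the $i$-th coordinate of $y$.

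**Definition 1 (Smoothness)** A function on a Euclidean space is $\ell_0$-smooth if it has an $\ell_0$-Lipschitz gradient.

**Definition 2 (Polyak–Łojasiewicz)** A function $L$ with $L^*=\min_\Theta L$ satisfies the PL condition on $\Theta$ with constant $c>0$ if $L-L^*\le c\|\nabla L\|^2$ on $\Theta$.

**Roadmap** Section 2 reviews earlier work, and Section 3 sets up the model and the algorithm. Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A. Appendix B discusses how the original assumptions are read and is not needed for the proofs.

## 2. Related work

**Adversarial gradient estimation.** The gradient estimator is due to Shen et al. (2020), who also noted that it matches the generator update of $f$-GAN (Nowozin et al., 2016). The closest result to the DEAR theorem is that of Shen et al. (2022b, Theorems 3 and 4), who proved consistency in probability for unidirectional models. They allow general $f$-divergences and unbounded discriminators, which we do not treat. They assume that the log density ratio and its gradient are Lipschitz in the parameter, which we do not need.

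**Variational bounds and gradient matching.** We use the lower bound on the KL divergence of Nguyen et al. (2010) and the optimal discriminator computed by Goodfellow et al. (2014). That a tight lower bound has the correct gradient is the envelope principle (Milgrom and Segal, 2002). Shannon (2020, Section 3.1) and Shannon et al. (2020) stated it for $f$-GANs, including the case where the discriminator is trained with a different loss. Lemma 3 is their observation applied to DEAR. Our contribution is to show that this fact about exact population optima suffices for fitted discriminators, uniformly in the parameter.

**Consistency through compactness.** Combining compactness with a uniform law of large numbers is classical (Wald, 1949; Jennrich, 1969). For GANs, Biau et al. (2020) studied parametric classes, and Asatryan et al. (2020) used compact embeddings of Hölder classes. Those two works concern solutions of an empirical minimax problem. We use the same kind of compactness to control the gradients along an algorithm.

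**Descent with inexact gradients.** Our last step is the standard PL recursion (Polyak, 1963; Karimi et al., 2016) with a bias term, as in Ajalloeian and Stich (2020).

## 3. Problem setting

In this section, we restate the setting of Shen et al. (2022a) in a compact notation.

### 3.1 Generative model

Let $\vartheta=(\theta,\phi,\beta)$ collect the parameters of the generator $G_\theta$, the encoder $E_\phi$ and the causal prior $F_\beta$. For a data point $x$ and $\epsilon\sim\mathcal N(0,I)$, put
$$
U_\vartheta=(x,E_\phi(x)),\qquad V_\vartheta=\big(G_\theta(F_\beta(\epsilon)),F_\beta(\epsilon)\big).
$$
The networks may take further noise inputs, whose law does not depend on $\vartheta$. Let $q_\vartheta$ and $p_\vartheta$ be the densities of $U_\vartheta$ and $V_\vartheta$, and let $D^*_\vartheta=\log(q_\vartheta/p_\vartheta)$. The generative loss is $L_{\rm gen}(\vartheta)=\int q_\vartheta\log(q_\vartheta/p_\vartheta)$.

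### 3.2 Supervised regularizer

Let $\bar E_\phi(x)=\mathbb E[E_\phi(x)\mid x]$, and let $y\in\mathbb R^m$ be the label of $x$. The loss $l_s(\phi;x,y)$ is a sum over $i\le m$. Its $i$-th term is either $([\bar E_\phi(x)]_i-[y]_i)^2$ or the cross-entropy between the logit $[\bar E_\phi(x)]_i$ and $[y]_i\in[0,1]$. The objective, assumed finite, is
$$
L(\vartheta)=L_{\rm gen}(\vartheta)+\lambda\,\mathbb E\,l_s(\phi;x,y),\qquad\lambda>0.
$$

### 3.3 Algorithm

Each sample below is an initial segment of an IID sequence. The same data and noise are used for all $\vartheta$.

The discriminator is fitted on $N_d$ copies $(\tilde U^i_\vartheta,\tilde V^i_\vartheta)$ of $(U_\vartheta,V_\vartheta)$, with independent fair labels $w_i\in\{0,1\}$. Its empirical risk is
$$
\hat R(\vartheta,D)=\frac1{N_d}\sum_{i=1}^{N_d}\Big[w_i\log\big(1+e^{-D(\tilde U^i_\vartheta)}\big)+(1-w_i)\log\big(1+e^{D(\tilde V^i_\vartheta)}\big)\Big].
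$$
Let $\hat D_\vartheta$ minimize $\hat R(\vartheta,\cdot)$ over a class $\mathcal D$, up to a deterministic tolerance $\tau=\tau_{N_d}\to0$. Exact minimization is the case $\tau=0$.

Given $N$ copies $(U^i_\vartheta,V^i_\vartheta)$ and $N_s$ labeled pairs, the estimated gradient is
$$
h_D(\vartheta)=\nabla_\vartheta\bigg\{\frac1N\sum_{i=1}^N\Big[D(U^i_\vartheta)-e^{D(V^i_\vartheta)}\Big]+\frac{\lambda}{N_s}\sum_{j=1}^{N_s}l_s(\phi;x_j,y_j)\bigg\},\tag{1}
$$
where $D$ is held fixed in the differentiation. The chain rule turns (1) into the three blocks displayed by Shen et al. (2022a, Section 4.4), with scaling factor $s=e^D$. The iteration analyzed there is
$$
\vartheta_{t+1}=\vartheta_t-\eta\,\hat h(\vartheta_t),\qquad \hat h(\vartheta):=h_{\hat D_\vartheta}(\vartheta).\tag{2}
$$

## 4. Consistency

In this section, we recall the original theorem and state our version of it. Shen et al. (2022a) assume that the parameter space $\Theta$ is compact, together with the following conditions.

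- *C1* The map $\vartheta\mapsto D^*_\vartheta$ is smooth.
- *C2* (a) $D^*_\vartheta\in\mathcal D$ for every $\vartheta\in\Theta$. (b) $\mathcal D$ is compact in an $L^1$ norm.
- *C3* The distributions $(q_\vartheta+p_\vartheta)/2$, $\vartheta\in\Theta$, are uniformly tight.
- *C4* One constant $B_0$ bounds $|D|$, $\|\nabla D\|$ and $|\Delta D|$ everywhere, for all $D\in\mathcal D$.
- *C5* The mean $\bar E_\phi$ and the Jacobians of $G_\theta$, $E_\phi$ and $F_\beta$ that enter (1) are uniformly bounded.
- *C6* The samples in $\hat R$ and in $h_D$ are independent.

Their Theorem 8 assumes in addition that $L$ is smooth and satisfies the PL condition. It concludes that the output $\hat\vartheta$ of the algorithm satisfies $L(\hat\vartheta)\to L^*$ in probability along some sequence $(N,N_s,N_d)\to\infty$. Its proof takes $\eta<1/(4\ell_0)$ and a growing number of steps.

We keep two conventions that are implicit in that proof. First, the derivatives named in C4 and C5 are continuous (see Appendix B). Second, the iterates (2) lie in the parameter space $\Theta$, where the assumptions are made.

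Write $H(\vartheta,D)=\mathbb E\,h_D(\vartheta)$ for nonrandom $D$. We begin with an exactly optimal discriminator.

**Lemma 3 (Gradient matching)** *Assume C5 and that $L$ is differentiable. Let $D\in C^1$ be bounded with bounded gradient. If $q_\vartheta=e^Dp_\vartheta$ almost everywhere, then $H(\vartheta,D)=\nabla L(\vartheta)$.*

Compactness carries this identity over to fitted discriminators.

**Lemma 4** *Assume that $\Theta$ is compact, $L$ is smooth, and C2(a), C4 and C5 hold. Then*
$$
\sup_{\vartheta\in\Theta}\|\hat h(\vartheta)-\nabla L(\vartheta)\|\le\delta
$$
*for a random variable $\delta=\delta_{N,N_s,N_d}$ that tends to $0$ almost surely as $\min(N,N_s,N_d)\to\infty$.*

One descent inequality then gives the main result, which contains the original theorem.

**Theorem 5 (Consistency)** *Assume that $\Theta$ is compact and that C2(a), C4 and C5 hold. Let $L$ be $\ell_0$-smooth, and let $0<\eta\le1/\ell_0$. Suppose $L$ satisfies the PL condition on $\Theta$ with constant $c$, enlarged if necessary so that $c\ge\eta$. Then, with $\delta$ as in Lemma 4,*
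$$
L(\vartheta_T)-L^*\le\Big(1-\frac{\eta}{2c}\Big)^T\big(L(\vartheta_0)-L^*\big)+c\,\delta^2.\tag{3}
$$
*Consequently $L(\vartheta_T)\to L^*$ almost surely, and hence in probability, as $\min(N,N_s,N_d,T)\to\infty$. The same limit holds if the output is instead an iterate that minimizes $\|\hat h(\vartheta_t)\|$ over $0\le t<T$.*

**Remark.** The DEAR algorithm returns the last iterate, whereas the original proof selects an iterate with a small estimated gradient. Theorem 5 covers both.

The convention on the iterates is automatic in large samples if $\Theta$ contains a sublevel set $\{L\le a\}$ with $a>L(\vartheta_0)$. Indeed, once $c\delta^2\le a-L^*$, inequality (6) below gives $L(\vartheta_t)\le a$ for all $t$ by induction.

## 5. Conclusion

In this paper, we derived the consistency of DEAR from a touching lower bound, a uniform law of large numbers on a compact set, and the PL recursion. The form of the causal prior enters only through its bounded Jacobian, so the proof applies to other reparametrized priors.

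The compactness argument gives no rate for $\delta$. Like the original analysis, it also assumes that the logistic regression is solved accurately at every step. Rates and the case of few discriminator updates are left for future work.

## Appendix A. Proofs

### A.1 Preliminaries

We use two standard facts and include their proofs.

**Lemma 6 (Uniform law of large numbers)** *Let $M$ be a compact metric space, and let $X,X_1,X_2,\dots$ be IID. Let $f(u,X)$ be vector valued, measurable in $X$ and continuous in $u\in M$, with $\mathbb E\sup_u\|f(u,X)\|<\infty$. Then $\mathbb Ef(u,X)$ is continuous in $u$, and almost surely $n^{-1}\sum_{i\le n}f(u,X_i)$ converges to it uniformly on $M$.*

**Proof** Let $o_r(X)=\sup_{\operatorname{dist}(u,u')<r}\|f(u,X)-f(u',X)\|$. By uniform continuity and dominated convergence, $\mathbb E\,o_r\to0$ as $r\to0$. This gives continuity of the mean.

Apply the strong law to $o_r$, and to $f$ at the points of a finite $r$-net. Almost surely, the uniform error has limit superior at most $2\,\mathbb E\,o_r$. Let $r\to0$ along a sequence. ∎

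**Lemma 7** *Under C4, the closure $\mathcal K$ of $\mathcal D$ in $C^1(\mathbb R^{d+k})$ is compact. Here $C^1$ carries the metrizable topology of locally uniform convergence of functions and gradients.*

**Proof** By the Arzelà–Ascoli theorem, it suffices to show that the gradients are equicontinuous. This would be immediate from a bound on the whole Hessian. To use only the bound on its trace, let $P_tg(v)=\mathbb E\,g(v+\sqrt t\,Z)$ with $Z\sim\mathcal N(0,I)$.

The derivative of $P_tg$ along a unit vector $u$ is $t^{-1/2}\,\mathbb E[(u^\top Z)\,g(v+\sqrt t\,Z)]$. So $P_tg$ is $B_0t^{-1/2}$-Lipschitz whenever $\|g\|\le B_0$. The heat equation gives
$$
P_tD-D=\tfrac12\int_0^tP_s\Delta D\,ds,
$$
and this function is therefore $B_0\sqrt t$-Lipschitz. In other words, $\|P_t\nabla D-\nabla D\|\le B_0\sqrt t$. Since $P_t\nabla D$ is $B_0t^{-1/2}$-Lipschitz,
$$
\|\nabla D(v)-\nabla D(v')\|\le2B_0\sqrt t+B_0t^{-1/2}\|v-v'\|.
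$$
Taking $t=\|v-v'\|$ gives the bound $3B_0\|v-v'\|^{1/2}$. ∎

Every $D\in\mathcal K$ still satisfies $|D|\le B_0$ and $\|\nabla D\|\le B_0$.

### A.2 Proof of Lemma 3

**Proof** For the given $D$ and an arbitrary parameter $\vartheta'$, put
$$
J(\vartheta')=\mathbb E\big[D(U_{\vartheta'})-e^{D(V_{\vartheta'})}+1+\lambda\,l_s(\phi';x,y)\big].
$$
By C5 and the chain rule, the gradient of each term inside the expectation is bounded by a constant times $1+\|y\|$. This bound is integrable. Indeed, labels under the cross-entropy are bounded, and labels under the squared loss are square integrable because $L$ is finite and $\bar E_\phi$ is bounded. Hence $J$ is differentiable and $\nabla J=H(\cdot,D)$.

With $a=q_{\vartheta'}$ and $b=e^Dp_{\vartheta'}$, we have
$$
L(\vartheta')-J(\vartheta')=\int\Big(a\log\frac ab-a+b\Big)\ge0,
$$
because the integrand is nonnegative. At $\vartheta'=\vartheta$ we have $a=b$, so the integral is zero. Thus $\vartheta$ minimizes the differentiable function $L-J$, and $\nabla L(\vartheta)=\nabla J(\vartheta)$. ∎

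### A.3 Proof of Lemma 4

**Proof** We work on the compact metric space $M=\Theta\times\mathcal K$. Let $R=\mathbb E\hat R$.

**Step I** We first replace sample averages by expectations. The evaluation map $(D,v)\mapsto(D(v),\nabla D(v))$ is jointly continuous on $\mathcal K\times\mathbb R^{d+k}$. So every summand of $\hat R(\vartheta,D)$ and of $h_D(\vartheta)$ is continuous on $M$. As in Section A.2, it is bounded on $M$ by a constant times $1+\|y\|$.

Apply Lemma 6 separately to the three averages, of sizes $N_d$, $N$ and $N_s$. It shows that $R$ and $H$ are continuous on $M$ and that
$$
\varepsilon:=\max_{(\vartheta,D)\in M}\Big(|\hat R(\vartheta,D)-R(\vartheta,D)|+\|h_D(\vartheta)-H(\vartheta,D)\|\Big)\to0\quad\text{almost surely.}\tag{4}
$$

**Step II** We next show that a small excess risk forces a small bias. Define two continuous functions on $M$ by
$$
\rho(\vartheta,D)=R(\vartheta,D)-\min_{D'\in\mathcal K}R(\vartheta,D'),\qquad\gamma(\vartheta,D)=\|H(\vartheta,D)-\nabla L(\vartheta)\|.
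$$
The minimum is continuous in $\vartheta$ because $R$ is uniformly continuous on $M$. Now
$$
R(\vartheta,D)=\frac12\int\big[q_\vartheta\log(1+e^{-D})+p_\vartheta\log(1+e^{D})\big].
$$
By C2(a), $q_\vartheta=e^{D^*_\vartheta}p_\vartheta$ with $D^*_\vartheta\in\mathcal K$. Wherever $p_\vartheta>0$, the integrand is strictly convex in the value of $D$, with derivative $(e^Dp_\vartheta-q_\vartheta)/(1+e^D)$. Hence $D^*_\vartheta$ minimizes $R(\vartheta,\cdot)$, and every minimizer $D$ satisfies $q_\vartheta=e^Dp_\vartheta$ almost everywhere. By Lemma 3, $\rho=0$ implies $\gamma=0$.

For each $a>0$, the function $\rho$ is therefore positive on the compact set $\{\gamma\ge a\}$, and so is bounded away from zero there. Equivalently,
$$
\omega(r):=\max\{\gamma(\vartheta,D):(\vartheta,D)\in M,\ \rho(\vartheta,D)\le r\}\to0\quad\text{as }r\downarrow0.\tag{5}
$$

**Step III** We finally insert the fitted discriminator. Since $D^*_\vartheta\in\mathcal D$, we have $\hat R(\vartheta,\hat D_\vartheta)\le\hat R(\vartheta,D^*_\vartheta)+\tau$. It follows that $\rho(\vartheta,\hat D_\vartheta)\le2\varepsilon+\tau$. Thus, for all $\vartheta\in\Theta$ at once,
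$$
\|\hat h(\vartheta)-\nabla L(\vartheta)\|\le\varepsilon+\gamma(\vartheta,\hat D_\vartheta)\le\varepsilon+\omega(2\varepsilon+\tau)=:\delta.
$$
The variable $\delta$ is measurable because $M$ is separable and $\omega$ is monotone. By (4) and (5), it tends to $0$ almost surely. ∎

### A.4 Proof of Theorem 5

**Proof** Write $g_t=\nabla L(\vartheta_t)$ and $h_t=\hat h(\vartheta_t)$. Smoothness and $\eta\ell_0\le1$ give
$$
L(\vartheta_{t+1})-L(\vartheta_t)\le-\eta\,g_t^\top h_t+\frac\eta2\|h_t\|^2=-\frac\eta2\|g_t\|^2+\frac\eta2\|h_t-g_t\|^2.
$$
By Lemma 4 and the PL condition,
$$
L(\vartheta_{t+1})-L^*\le\Big(1-\frac\eta{2c}\Big)\big(L(\vartheta_t)-L^*\big)+\frac\eta2\delta^2.\tag{6}
$$
Iterating (6) and summing the geometric series gives (3). Since $L$ is bounded on $\Theta$ and $\delta\to0$ almost surely, $L(\vartheta_T)\to L^*$ almost surely.

For the other output rule, sum the first display over $t<T$ to obtain
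$$
\min_{t<T}\|g_t\|^2\le\frac{2(L(\vartheta_0)-L^*)}{\eta T}+\delta^2.
$$
If $\hat t$ minimizes $\|h_t\|$, then $\|g_{\hat t}\|\le\min_{t<T}\|g_t\|+2\delta\to0$ almost surely. The PL condition gives $L(\vartheta_{\hat t})\to L^*$. ∎

## Appendix B. Discussion: reading the original assumptions

**Continuity of the Jacobians.** The original proof rests on the uniform convergence of $\hat h$ (Shen et al., 2022a, Lemma 7). That statement is false if C5 is read without continuity, as the following example shows.

Take $d=k=1$ and $\Theta=[0,1]$. Let the encoder and the prior output standard Gaussian noise, with no parameters. Let $b$ be infinitely differentiable and supported in $[-1,1]$, with $b(0)=0$ and $b'(0)=1$. Set
$$
G_\theta=\zeta+\sin\Big(\alpha+\sum_{j\ge2}s_j4^{-j}\,b\big(4^j(\theta-2^{-j})\big)\Big),
$$
where $\zeta\sim\mathcal N(0,1)$, the uniform angle $\alpha$ and the fair signs $s_j$ are independent. The bumps have disjoint supports and their sum is $O(\theta^2)$. So $G_\theta$ is everywhere differentiable in $\theta$, with bounded derivative. Its density $p$ is symmetric and does not depend on $\theta$.

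Let the data have density $p(x)(1+\frac12\sin x)$, and let $\mathcal D=\{\log(1+\frac12\sin x)\}$. Then C1–C6 hold and $\nabla L=0$. However,
$$
\hat h(2^{-j})=-\frac1{2N}\sum_{i=1}^Ns_{ij}\cos(\zeta_i+\sin\alpha_i)\cos\alpha_i.
$$
Almost surely every sign pattern $(s_{ij})_{i\le N}$ occurs for some $j$. Hence $\sup_\theta|\hat h(\theta)|$ stays bounded away from zero as $N\to\infty$.

**Continuity of the Hessians.** This is only a convenience. If $D$ is twice differentiable with $|\Delta D|\le B_0$, then the functions $\pm D(v)+B_0\|v\|^2/(2(d+k))$ are subharmonic. So the distributional Laplacian of $D$ obeys the same bound, which is all that our Lemma 7 uses.

**The scaling factor.** In (1) we used the computable factor $s=e^D$. Shen et al. (2022a) introduce the symbol as $s=e^{D^*_\vartheta}$, and the theorem also holds for that reading.

The two versions of $\hat h$ differ by at most a constant times $N^{-1}\sum_i|\hat D_\vartheta-D^*_\vartheta|(V^i_\vartheta)$. By Lemma 6, $N^{-1}\sum_i|D-D'|(V^i_\vartheta)$ converges uniformly on $\Theta\times\mathcal K^2$ to a continuous function. This limit vanishes wherever $\rho(\vartheta,D)+\rho(\vartheta,D')=0$. The argument of Steps II and III then shows that the difference tends to zero uniformly in $\vartheta$.

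**Domains.** If the discriminators are defined only on an open set containing the ranges of $U_\vartheta$ and $V_\vartheta$, apply Lemma 7 after multiplying them by smooth cutoffs.

If the model is defined only on a convex $\Theta$ with nonempty interior, Lemma 3 applies at interior points, and Step II extends to the boundary as follows. Suppose $\rho(\vartheta,D)=0$, and choose interior points $\vartheta_j\to\vartheta$ with $D^*_{\vartheta_j}\to D'$ in $\mathcal K$. By continuity, $\rho(\vartheta,D')=\gamma(\vartheta,D')=0$. Then $D$ and $D'$ agree almost everywhere on $\{p_\vartheta>0\}$, and hence so do their gradients. This gives $\gamma(\vartheta,D)=0$.

## References

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

H. Asatryan, H. Gottschalk, M. Lippert, and M. Rottmann. A convenient infinite dimensional framework for generative adversarial learning. arXiv:2011.12087, 2020.

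G. Biau, B. Cadre, M. Sangnier, and U. Tanielian. Some theoretical properties of GANs. *Annals of Statistics*, 48(3), 2020.

I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio. Generative adversarial nets. In *NeurIPS*, 2014.

R. I. Jennrich. Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics*, 40(2), 1969.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. arXiv:1608.04636, 2016.

P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2), 2002.

X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56(11), 2010.

S. Nowozin, B. Cseke, and R. Tomioka. f-GAN: Training generative neural samplers using variational divergence minimization. In *NeurIPS*, 2016.

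B. T. Polyak. Gradient methods for minimizing functionals. *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, 3(4), 1963.

M. Shannon. Properties of f-divergences and f-GAN training. arXiv:2009.00757, 2020.

M. Shannon, B. Poole, S. Mariooryad, T. Bagby, E. Battenberg, D. Kao, D. Stanton, and RJ Skerry-Ryan. Non-saturating GAN training as divergence minimization. arXiv:2010.08029, 2020.

X. Shen, T. Zhang, and K. Chen. Bidirectional generative modeling using adversarial gradient estimation. arXiv:2002.09161, 2020.

X. Shen, F. Liu, H. Dong, Q. Lian, Z. Chen, and T. Zhang. Weakly supervised disentangled generative causal representation learning. *Journal of Machine Learning Research*, 23(241):1–55, 2022a. arXiv:2010.02637.

X. Shen, K. Chen, and T. Zhang. Asymptotic statistical analysis of $f$-divergence GAN. arXiv:2209.06853, 2022b.

A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20(4), 1949.
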